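\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\EV}{\mathbf{E}}
\DeclareMathOperator{\PR}{\mathbf{Pr}}
\DeclareMathOperator{\drop}{drop}
\newcommand{\smax}{s_{\max}}
\newcommand{\SSum}{\mathcal{S}}

\title{Selfish Load Balancing with Weights and Speeds:\\
A Short Analysis with One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Subject:} Distributed Algorithms

\begin{abstract}
We study $m$ selfish tasks that migrate concurrently along the edges of a
connected network of $n$ processors with speeds. Adolphs and Berenbrink bounded
the convergence time of a randomized protocol for this problem in terms of the
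spectral gap of the network. They treat approximate Nash equilibria when tasks
have weight at most one and the total weight is large, and exact equilibria when
tasks are uniform and the speeds are multiples of a common factor.

We give a short, self-contained proof of these bounds. One inequality for one
potential covers all cases, and no generalized Laplacian is needed. Two
qualifications to the printed bounds are required, and we prove that neither can
be dropped. The factor $\ln(m/n)$ becomes $\ln(3+3m^2/n)$, which has the same
order whenever an approximate equilibrium is claimed. The bound for exact
equilibria holds unchanged from a nearly balanced state, but needs an additive
term logarithmic in $m$ from an arbitrary one. For weighted tasks we use the
migration probability of their analysis, which differs from their pseudo-code.
\end{abstract}

\section{Introduction}

In a large parallel system, work has to be spread over the processors without
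central control. In selfish neighborhood load balancing this is left to the
tasks. In every round each task inspects a random neighbor of its processor. If
it would be better off there, it moves with a probability that grows with the
load difference. The question is how many rounds pass until no task has much to
gain from moving.

Adolphs and Berenbrink~\cite{AB} answered this question for the protocol of
Berenbrink, Hoefer and Sauerwald~\cite{BHS}. Their proof follows one potential
while the imbalance is large and another near equilibrium. It imports the
analysis of a single round from~\cite{BHS}, and it handles speeds through a
generalized Laplacian and theorems of Weyl and Klyachko.

In this paper we show that the second potential, which is essentially
Rosenthal's~\cite{Ros}, is enough for the whole process, even with weights. We
bound its expected drop from below by a positive combination of the terms
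\[
  \Bigl(1-\frac1\alpha\Bigr)\cdot(\text{load difference})^2
  -(\text{migration threshold})^2,
\]
one for each edge along which tasks can move. Here $\alpha$ is the damping factor
of the protocol. On every other edge the term is negative, so the sum may be
extended to the whole network. This produces the Laplacian quadratic form and a
multiplicative drop. In the setting of exact equilibria, integrality makes every
term of the original sum positive. This produces an additive drop.

\subsection{Model and New Results}

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes and maximum
degree $\Delta$. We put $d_{ij}=\max\{\deg(i),\deg(j)\}$ and write $\lambda_2$
for the second smallest eigenvalue of the Laplacian of $G$. Processor $i$ has
speed $s_i$. As in~\cite{AB}, the smallest speed is normalized to $1$. The
largest is $\smax$, and $\SSum=\sum_i s_i$.

There are $m$ tasks, with weights $w_k\in(0,1]$ and total weight $W$. They are
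\emph{uniform} if all weights are $1$. A \emph{state} $x$ assigns each task to a
processor. If processor $i$ holds weight $W_i$, its \emph{load} is
$\ell_i=W_i/s_i$. With $\mu=W/\SSum$, the imbalance of a state and its critical
value are
\[
  \Psi_0(x)=\sum_{i\in V}s_i(\ell_i-\mu)^2,
  \qquad
  \psi_c=\frac{16\,n\Delta\smax}{\lambda_2}.
\]
A state of uniform tasks is a \emph{Nash equilibrium} if $\ell_i-\ell_j\le1/s_j$
for all adjacent $i,j$. A state is an \emph{$\varepsilon$-approximate Nash
equilibrium} if $(1-\varepsilon)\ell_i\le\ell_j+w_k/s_j$ for every task $k$, its
processor $i$, and every neighbor $j$ of $i$.

\subsubsection{Uniform Tasks on Machines with Speeds}

The protocol is Algorithm~1 in Section~\ref{sec:uniform}. The damping factor used
in~\cite{AB} is $\alpha=4\smax$ for approximate equilibria and
$\alpha=4\smax/\epsilon$ for exact ones, where $\epsilon$ is the common factor of
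the speeds. Our theorems are numbered like their counterparts there.

\begin{theorem}\label{thm:approx}
Let the tasks be uniform and $\alpha\ge2$. From any initial state, Algorithm~1
reaches a state with $\Psi_0\le\psi_c$ in expected time at most
\[
  \frac{8\alpha\Delta\smax}{\lambda_2}\cdot\ln\Bigl(3+\frac{3m^2}{n}\Bigr).
\]
For $\alpha=4\smax$ and $m\ge n^{1+\beta}$ with a fixed $\beta>0$, this is
$\mathcal{O}(\ln(m/n)\cdot\Delta\smax^2/\lambda_2)$.

If $m\ge8\delta\sqrt{\smax}\,\SSum n^2$ with $\delta>1$, then every state with
$\Psi_0\le4\psi_c$ is a $2/(1+\delta)$-approximate Nash equilibrium.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let the tasks be uniform, let all speeds be integer multiples of $\epsilon>0$,
and let $\alpha=4\smax/\epsilon$. From any state with $\Psi_0\le4\psi_c$, the
time $T$ that Algorithm~1 takes to reach a Nash equilibrium satisfies
\[
  \EV[T]\le792\cdot n\cdot\frac{\Delta^2}{\lambda_2}\cdot
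  \frac{\smax^4}{\epsilon^2}.
\]
From an arbitrary state, the bound holds with the additional term
$\frac{32\Delta\smax^2}{\lambda_2\epsilon}\ln(3+3m^2/n)$. This does not change
its order if $\ln m\le n\Delta\smax^2/\epsilon$.
\end{theorem}

In~\cite{AB} the factor $\ln(m/n)$ appears with no condition on $m$, and the
additional term is omitted for arbitrary initial states. In that generality both
bounds are false, already on complete graphs (Observation~\ref{obs:lower}). Note
that the hypothesis for an approximate equilibrium implies $m\ge n^3$, so the
factor $\ln(m/n)$ is valid under that hypothesis. In other respects
Theorem~\ref{thm:approx} is slightly stronger than the original. It allows every
$\alpha\ge2$, reaches $\psi_c$ instead of $4\psi_c$, and has $\sqrt{\smax}$
instead of $\smax$ in the condition on $m$. Table~\ref{tab:compare} compares the
two proofs.

\begin{table}[ht]
\caption{Comparison with the existing proof}\label{tab:compare}
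\medskip\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & This Paper & \cite{AB}\\
\midrule
Potentials tracked & One & Two\\
\midrule
One round & One square is expanded, for all weights at once
  & Imported from~\cite{BHS}; separate Lemmas 4.2--4.4 for weights\\
\midrule
Passing to all edges & The missing terms are negative
  & Estimates for three classes of edges (Lemma 3.9)\\
\midrule
Speeds and $\lambda_2$ & The mean minimizes the squared deviation
  & Generalized Laplacian, theorems of Weyl and Klyachko (Appendix A.2)\\
\midrule
Hitting times & One telescoping sum, used twice
  & Recursion and restarts (3.11--3.15); optional stopping (3.24--3.26)\\
\bottomrule
\end{tabularx}
\end{table}

\subsubsection{Weighted Tasks on Machines with Speeds}

Weighted tasks also run Algorithm~1. This is the process analyzed
in~\cite[Section~4]{AB}, although the pseudo-code printed there has a different
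probability (see Section~\ref{sec:weighted}).

\begin{theorem}\label{thm:weighted}
Let the weights lie in $(0,1]$ and let $\alpha\ge2$. From any initial state,
Algorithm~1 reaches a state with $\Psi_0\le\psi_c$ in expected time at most
\[
  \frac{8\alpha\Delta\smax}{\lambda_2}\cdot\ln\Bigl(3+\frac{3W^2}{n}\Bigr).
\]
For $\alpha=4\smax$ and $m\ge n^{1+\beta}$ with a fixed $\beta>0$, this is
$\mathcal{O}(\ln(m/n)\cdot\Delta\smax^2/\lambda_2)$.

If $W\ge8\delta\sqrt{\smax}\,\SSum n^2$ with $\delta>1$, then every state with
$\Psi_0\le4\psi_c$ is a $2/(1+\delta)$-approximate Nash equilibrium.
\end{theorem}

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation and states two elementary tools.
Section~\ref{sec:uniform} contains the analysis, and Section~\ref{sec:weighted}
draws the conclusion for weighted tasks. Every lemma is proved in the appendix.

\subsection{Related Work}

The closest papers are~\cite{AB} and~\cite{BHS}, which extend the study of
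concurrent selfish balancing from complete graphs~\cite{BFGGHM} to networks. Our
numbered references, comparisons and corrections concern the arXiv version
of~\cite{AB}. Its proof is the only one we know of for these bounds in this
generality.

Up to an additive constant, our potential is the function $\Phi_1$
of~\cite{BHS,AB}, which they use for the last phase. For uniform tasks it is
twice Rosenthal's potential~\cite{Ros}. In that case our intermediate
estimate~\eqref{eq:raw} is a slightly sharper form of~\cite[Lemma~3.3]{BHS}, which
also separates the expected flow from the variance. The integrality step in
Lemma~\ref{lem:add} is that of~\cite[Lemma~3.21]{AB}, and Lemma~\ref{lem:ane}
follows~\cite[Lemma~3.17]{AB}. We reprove all of these. Our contribution is to
use this potential from the first round on, for any weights, in the form of
Lemma~\ref{lem:main}. This makes a drift analysis of $\Psi_0$ unnecessary.

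The remaining ideas are standard. Ackermann, Berenbrink, Fischer and
Hoefer~\cite{ABFH} analyze concurrent imitation with Rosenthal's potential by
comparing individual gains with an error due to concurrency. The use of the
Rayleigh quotient to bound the drop of a quadratic potential appears in Ghosh and
Muthukrishnan~\cite{GM}. Comparing variances under two measures, as we do in
Lemma~\ref{lem:spectral}, is familiar from the comparison of Markov
chains~\cite[Chapter~13]{LPW}. Here it replaces the generalized Laplacian
of~\cite{EMP}. Lemma~\ref{lem:drift} is the additive drift theorem of He and
Yao~\cite{HY}, and applying it to a logarithm is the multiplicative drift method
of Doerr, Johannsen and Winzen~\cite{DJW}.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $X^t$ be the state after $t$ rounds. We omit the argument $x$ when the state
is fixed. The deviation vector $e$ has entries $e_i=W_i-\mu s_i$, so that
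$e_i/s_i=\ell_i-\mu$ and $\sum_i e_i=0$. Throughout, we use the inner product
$\langle u,v\rangle=\sum_i u_iv_i/s_i$ and its norm. Thus $\Psi_0=\|e\|^2$.

In sums over $E$ each edge occurs once, written as $(i,j)$ with
$\ell_i\ge\ell_j$. We put
\[
  g_{ij}=\ell_i-\ell_j,\qquad
  \sigma_{ij}=\frac1{s_i}+\frac1{s_j},\qquad
  c_{ij}=\frac{1}{\alpha\,d_{ij}\,\sigma_{ij}}.
\]
The set of \emph{non-Nash edges} is $\tilde E=\{(i,j)\in E: g_{ij}>1/s_j\}$.

All we need about the Laplacian is the Courant--Fischer formula
\begin{equation}\label{eq:CF}
  \lambda_2=\min\Bigl\{\sum_{(i,j)\in E}(y_i-y_j)^2\;:\;
  \sum_i y_i=0,\ \sum_i y_i^2=1\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:spectral}
We have $1/n^2\le\lambda_2\le2\Delta$, and hence $n\le\psi_c/8$. Every state
satisfies
\[
  \Psi_0\le W^2
  \qquad\text{and}\qquad
  \Psi_0\le\frac{\smax}{\lambda_2}\sum_{(i,j)\in E}g_{ij}^2 .
\]
\end{lemma}

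\begin{lemma}\label{lem:drift}
Let $(X^t)$ be a finite Markov chain with a fixed initial state, and let $\tau$
be the first time it is in a set $A$. Let $F\ge0$ and $v>0$ satisfy
$\EV[F(X^{t+1})\mid X^t=x]\le F(x)-v$ for all $x\notin A$. Then
$\EV[\tau]\le F(X^0)/v$.
\end{lemma}

\section{Uniform Tasks on Machines with Speeds}\label{sec:uniform}

We assume $\alpha\ge2$ throughout. Uniformity is not needed for any lemma before
Section~\ref{sec:exact}, so until then we allow arbitrary weights in $(0,1]$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (one round of the protocol of~\cite{BHS,AB}).
All tasks act simultaneously and independently. A task on processor $i$ does the
following.
\begin{enumerate}
\item It samples a uniformly random neighbor $j$ of $i$.
\item If $\ell_i-\ell_j>1/s_j$, it moves to $j$ with probability
\[
  p_{ij}=\frac{\deg(i)}{d_{ij}}\cdot
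  \frac{\ell_i-\ell_j}{\alpha\,(1/s_i+1/s_j)\,W_i}.
\]
\end{enumerate}
\end{minipage}}
\end{center}

Since $g_{ij}\le W_i/s_i$, we have $p_{ij}\le1/\alpha$. A task on $i$ crosses an
edge $(i,j)\in\tilde E$ with probability $c_{ij}g_{ij}/W_i$. The expected weight
crossing that edge is therefore $f_{ij}=c_{ij}g_{ij}$. No other moves occur.

\begin{definition}
The potential and its expected drop are
\[
  \Psi(x)=n+\sum_{i\in V}\frac{e_i(e_i+1)}{s_i},
  \qquad
  \drop(x)=\Psi(x)-\EV[\Psi(X^{t+1})\mid X^t=x].
\]
\end{definition}

From $|e_i|\le(e_i^2+1)/2$ and $s_i\ge1$ we get
$|\sum_i e_i/s_i|\le(\Psi_0+n)/2$, and so
\begin{equation}\label{eq:compare}
  \tfrac12\,n\le\Psi\le\tfrac32\,(\Psi_0+n).
\end{equation}
All three theorems rest on the following inequality.

\begin{lemma}\label{lem:main}
In every state $x$,
\[
  \drop(x)\ge\sum_{(i,j)\in\tilde E}c_{ij}
  \Bigl[\Bigl(1-\frac1\alpha\Bigr)g_{ij}^2-\frac1{s_j^2}\Bigr].
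\]
\end{lemma}

\subsection{Convergence Towards an Approximate Nash Equilibrium}
\label{sec:approx}

The bracket in Lemma~\ref{lem:main} is negative outside $\tilde E$. Summing over
all edges and applying Lemma~\ref{lem:spectral} gives a multiplicative drop.

\begin{lemma}\label{lem:mult}
Let $\gamma=8\alpha\Delta\smax/\lambda_2$. If $\Psi_0(x)>\psi_c$, then
$\drop(x)\ge\Psi(x)/\gamma$.
\end{lemma}

When the total weight is large, a small imbalance makes all loads nearly equal.

\begin{lemma}\label{lem:ane}
If $W\ge8\delta\sqrt{\smax}\,\SSum n^2$ with $\delta>1$ and
$\Psi_0(x)\le4\psi_c$, then $x$ is a $2/(1+\delta)$-approximate Nash equilibrium.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\tau$ be the first time at which $\Psi_0\le\psi_c$. The function
$F=\ln(2\Psi/n)$ is nonnegative by~\eqref{eq:compare}. If $\Psi_0(x)>\psi_c$, then
$\ln z\le z-1$ and Lemma~\ref{lem:mult} give
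\[
  \EV[F(X^{t+1})-F(x)\mid X^t=x]\le-\frac{\drop(x)}{\Psi(x)}\le-\frac1\gamma .
\]
By Lemma~\ref{lem:drift}, \eqref{eq:compare} and $\Psi_0\le W^2$,
\begin{equation}\label{eq:tau}
  \EV[\tau]\le\gamma F(X^0)\le\gamma\ln(3+3W^2/n).
\end{equation}
For uniform tasks $W=m$. If $m\ge n^{1+\beta}$, then
$\ln2\le\ln n\le\ln(m/n)/\beta$, so
\begin{equation}\label{eq:log}
  \ln(3+3m^2/n)\le\ln6+\ln n+2\ln(m/n)=\mathcal{O}(\ln(m/n)).
\end{equation}
The last assertion of the theorem is Lemma~\ref{lem:ane}.
\end{proof}

\subsection{Convergence Towards a Nash Equilibrium}\label{sec:exact}

With uniform tasks and speeds that have a common factor, a load difference cannot
exceed the threshold by an arbitrarily small amount. Every summand in
Lemma~\ref{lem:main} is then bounded away from zero.

\begin{lemma}\label{lem:add}
Let the tasks be uniform, let all speeds be integer multiples of $\epsilon>0$,
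and let $\alpha=4\smax/\epsilon$. If $x$ is not a Nash equilibrium, then
$\drop(x)\ge\epsilon^2/(8\Delta\smax^3)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $\Psi_0(X^0)\le4\psi_c$, then \eqref{eq:compare} and $n\le\psi_c/8$ give
$\Psi(X^0)\le\frac{99}{16}\psi_c$. Lemma~\ref{lem:drift} with $F=\Psi$ and
Lemma~\ref{lem:add} yield
\[
  \EV[T]\le\frac{99\,n\Delta\smax}{\lambda_2}\cdot
  \frac{8\Delta\smax^3}{\epsilon^2},
\]
as claimed. From an arbitrary state, first wait until $\Psi_0\le\psi_c$. By the
strong Markov property this adds at most the bound~\eqref{eq:tau}, with $W=m$ and
$\alpha=4\smax/\epsilon$.
\end{proof}

The next observation is not used in any of the upper bounds. It shows that their
logarithmic terms are needed.

\begin{observation}\label{obs:lower}
Let $G$ be complete, let all speeds and weights be $1$, and let $\alpha=4$. Place
all tasks on one processor. Then the expected time to reach $\Psi_0\le4\psi_c$
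and the expected time to reach a Nash equilibrium are both at least
$\frac14\log_2\bigl(m^2/(128n)\bigr)$.
\end{observation}

For $m=2n$ this lower bound grows with $n$, whereas
$\ln(m/n)\Delta\smax^2/\lambda_2$ stays bounded. For fixed $n$ it grows with $m$,
whereas $n\Delta^2\smax^4/(\lambda_2\epsilon^2)$ does not depend on $m$.

\section{Weighted Tasks}\label{sec:weighted}

Algorithm~2 of~\cite{AB} is printed with the probability
$\frac{\deg(i)}{d_{ij}}\cdot\frac{W_i-W_j}{2\alpha W_i}$. For equal speeds this
is our $p_{ij}$. For unequal speeds it can be negative, and the theorem cannot
hold for it. Indeed, two processors with speeds $1$ and $2$ and with $W_1=W_2$
would never exchange a task, although $\Psi_0=W^2/24$ can be arbitrarily large.
The analysis in~\cite{AB} (Definition~4.1 and the proof of Lemma~4.3) works with
$p_{ij}$, as we do.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
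Inequality~\eqref{eq:tau} and Lemma~\ref{lem:ane} were established for arbitrary
weights in $(0,1]$. The asymptotic bound follows from $W\le m$
and~\eqref{eq:log}.
\end{proof}

\appendix

\section{Spectral Graph Theory}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Let $y$ attain the minimum in~\eqref{eq:CF}. The inequality
$(y_i-y_j)^2\le2y_i^2+2y_j^2$ gives $\lambda_2\le2\Delta$. Some entry $y_a$ has
$y_a^2\ge1/n$, and some entry $y_b$ has the opposite sign. Cauchy--Schwarz along
a shortest path from $a$ to $b$ gives $1/n\le(y_a-y_b)^2\le n\lambda_2$.

The function $z\mapsto\sum_i s_i(\ell_i-z)^2$ has its minimum $\Psi_0$ at
$z=\mu$. Taking $z=0$ gives $\Psi_0\le\sum_iW_i^2/s_i\le W^2$. Taking
$z=\frac1n\sum_i\ell_i$ and using~\eqref{eq:CF} gives
\[
  \Psi_0\le\smax\sum_i(\ell_i-z)^2
  \le\frac{\smax}{\lambda_2}\sum_{E}g_{ij}^2. \qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:uniform}}

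\begin{proof}[Proof of Lemma~\ref{lem:main}]
Condition on $X^t=x$, and let $\xi_k$ be the change in $e$ caused by task $k$. If
the task moves from $i$ to $j$, then $\xi_k$ has entry $-w_k$ at $i$, entry $w_k$
at $j$, and zeros elsewhere, so $\|\xi_k\|^2=w_k^2\sigma_{ij}\le w_k\sigma_{ij}$.
If it stays, $\xi_k=0$. With $D=\sum_k\xi_k$ and the all-ones vector $\mathbf1$,
the potential changes by $\langle2e+\mathbf1,D\rangle+\|D\|^2$. Hence
\[
  \drop(x)=-\langle2e+\mathbf1,\EV D\rangle-\|\EV D\|^2-\EV\|D-\EV D\|^2 .
\]
The vector $\EV D$ transfers $f_{ij}$ from $i$ to $j$ for each
$(i,j)\in\tilde E$. Since $e_i/s_i-e_j/s_j=g_{ij}$,
\[
  -\langle2e+\mathbf1,\EV D\rangle
  =\sum_{\tilde E}f_{ij}\Bigl(2g_{ij}+\frac1{s_i}-\frac1{s_j}\Bigr).
\]
Entry $i$ of $\EV D$ is a signed sum of at most $\deg(i)$ flows. By
Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
  \|\EV D\|^2
  \le\sum_{\tilde E}f_{ij}^2\Bigl(\frac{\deg(i)}{s_i}+\frac{\deg(j)}{s_j}\Bigr)
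  \le\sum_{\tilde E}f_{ij}^2\,d_{ij}\sigma_{ij}
  =\sum_{\tilde E}\frac{f_{ij}\,g_{ij}}{\alpha}.
\end{equation}
The $\xi_k$ are independent, so their variances add:
\begin{equation}\label{eq:var}
  \EV\|D-\EV D\|^2=\sum_k\EV\|\xi_k-\EV\xi_k\|^2
  \le\sum_k\EV\|\xi_k\|^2\le\sum_{\tilde E}f_{ij}\,\sigma_{ij}.
\end{equation}
When we combine the three estimates, the terms $1/s_i$ cancel. With
$f_{ij}=c_{ij}g_{ij}$ we obtain
\begin{equation}\label{eq:raw}
  \drop(x)\ge\sum_{\tilde E}c_{ij}
  \Bigl[\Bigl(2-\frac1\alpha\Bigr)g_{ij}^2-\frac{2g_{ij}}{s_j}\Bigr].
\end{equation}
The lemma follows from $2g_{ij}/s_j\le g_{ij}^2+1/s_j^2$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:approx}}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
In Lemma~\ref{lem:main} we may replace $1-1/\alpha$ by $1/2$. We may also sum
over all of $E$, because the added edges have $0\le g_{ij}\le1/s_j$ and so
contribute negative terms. From $1/s_j^2\le\sigma_{ij}\le2$ we get
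$c_{ij}\ge1/(2\alpha\Delta)$ and $c_{ij}/s_j^2\le1/(\alpha d_{ij})$. Moreover,
$\sum_E1/d_{ij}\le\frac12\sum_E(1/\deg(i)+1/\deg(j))=n/2$. By
Lemma~\ref{lem:spectral},
\[
  \drop(x)\ge\frac1{4\alpha\Delta}\sum_Eg_{ij}^2-\frac n{2\alpha}
  \ge\frac2\gamma\Bigl(\Psi_0-\frac{\psi_c}8\Bigr)
  \ge\frac{7\Psi_0}{4\gamma}.
\]
Finally $n\le\psi_c/8\le\Psi_0/8$, so \eqref{eq:compare} gives
$\Psi\le\frac{27}{16}\Psi_0\le\frac74\Psi_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ane}]
Since $s_i\ge1$, $\Delta\le n$ and $\lambda_2\ge1/n^2$, every node satisfies
$(\ell_i-\mu)^2\le\Psi_0\le64n^4\smax\le(\mu/\delta)^2$. With
$\varepsilon=2/(1+\delta)$ it follows for all $i,j$ that
\[
  (1-\varepsilon)\ell_i
  \le\frac{\delta-1}{\delta+1}\Bigl(1+\frac1\delta\Bigr)\mu
  =\Bigl(1-\frac1\delta\Bigr)\mu\le\ell_j. \qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
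Let $(i,j)\in\tilde E$ and put $\eta=\epsilon/s_i\le1$. The number
$s_is_j(g_{ij}-1/s_j)=W_is_j-(W_j+1)s_i$ is a positive integer multiple of
$\epsilon$. Therefore $g_{ij}\ge(1+\eta)/s_j$. Also
$\alpha\ge4/\eta\ge1+1/\eta$, which implies $(1-1/\alpha)(1+\eta)\ge1$. The
summand of $(i,j)$ in Lemma~\ref{lem:main} is thus at least
\[
  \frac{c_{ij}\,\eta}{s_j^2}
  =\frac{\epsilon}{\alpha\,d_{ij}\,s_j(s_i+s_j)}
  \ge\frac{\epsilon^2}{8\Delta\smax^3}.
\]
As $x$ is not a Nash equilibrium, $\tilde E$ is not empty.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:lower}]
Here $\lambda_2=n$ and $4\psi_c=64(n-1)$. In a Nash equilibrium all $|e_i|\le1$.
So neither target is reached while $\|e\|\ge8\sqrt n$.

We have $\sigma_{ij}=2$ and $c_{ij}=1/(8(n-1))$. Furthermore,
$\sum_Eg_{ij}^2=n\|e\|^2$ and
$\sum_Eg_{ij}\le(n-1)\sum_i|e_i|\le(n-1)\sqrt n\,\|e\|$. Thus \eqref{eq:mean} and
\eqref{eq:var} give
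\[
  \|\EV D\|^2\le\frac{n\|e\|^2}{32(n-1)}\le\frac{\|e\|^2}{16},
  \qquad
  \EV\|D-\EV D\|^2\le\frac{\sqrt n\,\|e\|}{4}.
\]
Call a round \emph{fast} if $\|e+D\|<\|e\|/2$. This forces
$\|D-\EV D\|>\|e\|/4$. By Chebyshev's inequality, a round starting with $e\ne0$
is fast with probability at most $4\sqrt n/\|e\|$.

Let $R=\|e(X^0)\|$, so $R^2=m^2(1-1/n)\ge m^2/2$. We may assume $m^2\ge128n$.
Then $K=\lfloor\log_2(R/(8\sqrt n))\rfloor\ge0$. If none of the first $t$ rounds
is fast, then $\|e(X^t)\|\ge2^{-t}R$. Summing over the position of the first fast
round, the probability that one of the first $K$ rounds is fast is at most
\[
  \sum_{t=0}^{K-1}\frac{4\sqrt n\,2^t}{R}\le\frac{4\sqrt n\,2^K}{R}\le\frac12 .
\]
Otherwise $\|e(X^t)\|\ge8\sqrt n$ for all $t\le K$. Both expected times are
therefore at least $(K+1)/2\ge\frac14\log_2(m^2/(128n))$.
\end{proof}

\section{Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
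Put $a_t=\EV[F(X^{\min\{t,\tau\}})]\ge0$. The hypothesis gives
$v\PR[\tau>t]\le a_t-a_{t+1}$. Summing over $t\ge0$ yields
$v\EV[\tau]\le a_0=F(X^0)$.
\end{proof}

\end{document}
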